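\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\title{AgentUCT Forgets Its Prices: Exact Regret and Finite-Time Merging for Cost-Aware Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AgentUCT steers UCT with a forecast of unpaid execution work. Li et al.\ bound its quality regret by $A\log(T+1)+B$, where $A$ is exponential in the depth and $B$ is a tower of exponentials. Under the same hypotheses we determine the regret. On every sufficiently long history it equals an explicit alternating sum of iterated logarithms, up to an error of twice the number of tree nodes. The formula contains no prices, and the order of the error is optimal. We also prove that AgentUCT and ordinary UCT, given common rollouts, returns and tie-breaking, reach identical statistics in finite time and agree from then on. Merging also holds almost surely for random returns, where we obtain a central limit theorem for the regret. For the historical continuation law, we extend the formula to net regret with recurring costs, and show that caching only the best workflows preserves the upper bound with the same leading coefficient.
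\end{abstract}

\section{Introduction}
A price changes the order in which a tree is searched. AgentUCT \citep{li2026} subtracts the predicted cost of the next complete evaluation from each UCT index \citep{kocsis2006}. That cost falls as execution prefixes are cached, but the returns gathered while it was high stay in the node averages. Early prices could therefore influence every later decision.

Theorem~1 of Li et al.~\citep{li2026} shows that the quality regret is still at most $A\log(T+1)+B$. For depth $d$, branching at most $K$, exploration coefficient $c$ and smallest positive gap $\delta$, their proof gives
\[
A=\frac{4c^2}{\delta^2}(K+K^2+\dots+K^d).
\]
Their $B$ contains a coverage time that depends on the prices and is exponentiated once per layer. For unpriced UCT on a deterministic tree, Zhang et al.~\citep{zhang2026} have since identified the leading term of the regret. We ask for all of its unbounded terms, and for the share of the regret that prices cause.

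The paper contributes three things:
\begin{itemize}
\item A two-sided regret formula under the hypotheses of Li et al. With explicit sums $G_k$ of inverse gaps,
\[
R_Q(T)=c^2\bigl(G_1\log T-G_2\log\log T+G_3\log\log\log T-\cdots\bigr)+O(1).
\]
We also compute the bounded term to within twice the number of nodes (Theorem~\ref{thm:main}). Ties between workflows are allowed.
\item Exact merging. After a finite time, priced and unpriced search with common inputs have evaluated the same workflows equally often and make the same choices (Theorem~\ref{thm:merge}). This covers random returns, whose effect on the regret we also identify (Theorem~\ref{thm:noise}).
\item Guarantees for recurring work and for eviction (Theorems~\ref{thm:recurring} and~\ref{thm:evict}), two cases that the earlier theorem excludes.
\end{itemize}

\section{Tree Statistics and Returns}
\subsection{A tree and its levels of loss}
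We use the model of Li et al. Let $\cT$ be a finite tree of legal prefixes with root $\varnothing$, terminal set $\cX\not\ni\varnothing$, depth $d$ and at most $K$ children per node. Write $|\cT|$ for the number of nodes and $u^-$ for the parent of $u$. Write $u\preceq w$ when $u$ is an ancestor of $w$ or equals it. The letter $x$ always denotes a terminal. A quality table $f:\cX\to[0,1]$ defines
\[
V(u)=\max_{x\succeq u}f(x),\qquad V^*=V(\varnothing),\qquad \Delta_u=V(u^-)-V(u).
\]
An internal node $p$ has $k_p\ge1$ children with zero gap. Let $\cF$ be the set of non-root nodes with positive gap. The \emph{level} $\ell(u)$ is the number of nodes $w\in\cF$ with $w\preceq u$. Thus the nodes of level zero are those with value $V^*$. Put
\[
\cF_k=\{u\in\cF:\ell(u)=k\},\qquad G_k=\sum_{u\in\cF_k}\frac1{\Delta_u},
\]
and define weights by
\begin{equation}
\kappa_\varnothing=1,\qquad
\kappa_u=\begin{cases}\kappa_{u^-}/k_{u^-},&\Delta_u=0,\\ c^2/\Delta_u^2,&\Delta_u>0.\end{cases}
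\label{eq:kappa}
\end{equation}
We write $\log^{(k)}$ for the $k$-fold iterated natural logarithm, with $\log^{(0)}T=T$.

\subsection{Selection, expansion and backup}
State $t$ is the state after $t$ evaluations. Evaluation $t+1$ descends from the root. If the current node $p$ has unvisited children, one of them is expanded and the descent stops there. Otherwise the descent moves to a child $u$ maximizing
\begin{equation}
I_t(u)=Q_t(u)+\frac{b_t(p)}{\sqrt{N_t(u)}}-P_t(u),\qquad b_t(p)=c\sqrt{\log(N_t(p)+1)},
\label{eq:index}
\end{equation}
where $c>0$ and $P_t(u)$ is the price. The descent also stops at a terminal. Its last node is $v_{t+1}$. If that node is internal, an arbitrary rollout extends it to a terminal $x_{t+1}$. Otherwise $x_{t+1}=v_{t+1}$. The return $y_{t+1}\in[0,1]$ is backed up along the descent, so
\[
N_t(u)=\#\{i\le t:u\preceq v_i\},\qquad S_t(u)=\sum_{i\le t:\,u\preceq v_i}y_i,\qquad Q_t(u)=\frac{S_t(u)}{N_t(u)}.
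\]
Each internal non-root node has one rollout, made when it is expanded. A \emph{run} is an infinite sequence of such evaluations. Every finite valid history can be continued to a run. Quality regret is
\[
R_Q(T)=\sum_{t=1}^T[V^*-f(x_t)].
\]

Let $Y_{x,j}$ be the return of the $j$th evaluation with $v_t=x$. We use three assumptions on returns.
\begin{itemize}
\item Returns are \emph{fixed} if $y_t=f(x_t)$. This is the case treated by Li et al.
\item Returns are \emph{$\psi$-regular} if $|\sum_{j\le m}(Y_{x,j}-f(x))|\le\psi(m)$ for all $x$ and $m$, where $\psi$ is nondecreasing and $\psi(m)=o(\sqrt{m\log m})$.
\item Returns are \emph{independent} if each evaluation of $x$ is a fresh draw from a law on $[0,1]$ with mean $f(x)$ and variance $\sigma_x^2$. We realize this by an independent array $(Y_{x,j})$ and separate draws for the rollouts.
\end{itemize}
Fixed returns are $0$-regular. By the law of the iterated logarithm, independent returns are almost surely $\psi$-regular for a function $\psi$ that depends on the array.

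\section{Prices of Complete Evaluations}
Terminal $x$ demands a finite set $\cD(x)$ of resources, and $\cK_t$ is the set of cached resources. AgentUCT uses the price
\begin{equation}
P_t(u)=\gamma\sum_{x\succeq u}\rho_t(x\mid u)\sum_{r\in\cD(x)\setminus\cK_t}\widehat w_{t,r},
\qquad 0\le\widehat w_{t,r}\le\bar w_r,
\label{eq:price}
\end{equation}
with $\gamma\ge0$. The continuation law $\rho_t(\cdot\mid u)$ and the forecasts $\widehat w_{t,r}$ may depend on the history in any way. Fix a finite $H\ge\gamma\sum_r\bar w_r$. The cache is \emph{persistent} if $\cK_t=\cK_{t-1}\cup\cD(x_t)$, and in that case
\begin{equation}
0\le P_t(u)\le H,\qquad P_t(u)=0\ \text{ once every node has been visited}.
\label{eq:cold}
\end{equation}
We call any prices satisfying \eqref{eq:cold} \emph{cold}. Ordinary UCT has cold prices. So do the sampled, first-unpaid and shared-cache variants of Li et al.

The physical bill of evaluation $t$ is $\sum_{r\in\cD(x_t)\setminus\cK_{t-1}}w_r+h(x_t)$. Here the weights $w_r\ge0$ are fixed with total $W$, and $h(x)\in[0,\bar h]$ is recurring work. Let $C(T)$ be the cumulative bill. For a comparator $\pi$ that pays against its own cache, and for $\eta\ge0$, net regret is
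\[
R^\pi_{\rm net}(T)=\sum_{t=1}^T[f(x_t^\pi)-f(x_t)]+\eta[C(T)-C_\pi(T)].
\]

\begin{table}[t]
\centering\small
\caption{Scope of earlier and new guarantees.}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Returns & Prices & Conclusion\\\midrule
Li et al.~\citep{li2026} & Fixed & Cold & $R_Q\le A\log(T+1)+B$\\
Zhang et al.~\citep{zhang2026} & Fixed & None & Leading term of $R_Q$\\\midrule
Theorem~\ref{thm:main} & Fixed & Cold & $R_Q$ to within $2|\cT|$\\
Theorem~\ref{thm:merge} & $\psi$-regular & Cold & Same trajectory as UCT\\
Theorem~\ref{thm:noise} & Independent & Cold & Fluctuations of $R_Q$\\
Theorem~\ref{thm:recurring} & Fixed & Historical law, recurring work & Net regret to within $O(1)$\\
Theorem~\ref{thm:evict} & Fixed & Historical law, eviction & $R_Q\le c^2G_1\log T+|\cT|$\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact Whole-Tree Guarantees under Cold Prices}
Define
\begin{equation}
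\phi_u(T)=\frac{c^2}{\Delta_u}\Bigl(\log^{(\ell(u))}T+\log\kappa_{u^-}\Bigr),\qquad
\Phi(T)=\sum_{u\in\cF}(-1)^{\ell(u)-1}\phi_u(T).
\label{eq:Phi}
\end{equation}
The function $\Phi$ depends only on the tree, the quality table and $c$.

\begin{theorem}[Exact quality regret]
\label{thm:main}
There is $T_0=T_0(\cT,f,c,H)$ such that every run with fixed returns and cold prices satisfies
\begin{equation}
|R_Q(T)-\Phi(T)|\le2|\cT|\qquad\text{for all }T\ge T_0.
\label{eq:main}
\end{equation}
In particular, uniformly over these runs,
\[
R_Q(T)=c^2\sum_{k=1}^d(-1)^{k-1}G_k\log^{(k)}T+O(1).
\]
\end{theorem}

If $G_2>0$, the second term is negative and dominates all later terms. If $G_2=0$, all later terms vanish. Since also $R_Q(T)\le T$, the bound of Li et al.\ holds for all $T$ with $A=c^2G_1$ and a history-independent $B$, and it fails for every smaller $A$. When the optimal workflow is unique, $c^2G_1\le c^2d(K-1)/\delta$.

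The negative terms appear already in depth two. Let the root have two children: a terminal of quality $1$, and a node whose terminals have qualities $1/2$ and $0$. Then
\[
R_Q(T)=2c^2\log T-2c^2\log\log T+O(1).
\]
Deleting the worst workflow increases the regret by an unbounded amount. That workflow lowers the mean of its branch, and the root responds by visiting the branch less.

\begin{proposition}[The error has optimal order]
\label{prop:star}
For every $K\ge2$ there is an instance with $K+1$ nodes on which every run with fixed returns and cold prices satisfies
$\limsup_T|R_Q(T)-\Psi(T)|\ge(|\cT|-2)/2$
for every function $\Psi$ with $\Psi(T+1)-\Psi(T)\to0$.
\end{proposition}

\subsection{One balance equation for each positive gap}
Consider $u\in\cF$ with parent $p$, count $N$ and mean $V(u)-D/N$. Selection keeps its index close to $V(p)$, so $\Delta_uN+D$ is close to $b_t(p)\sqrt N$. Squaring gives
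\[
\Delta_uN+2D=\frac{b_t(p)^2}{\Delta_u}+O(1).
\]
The branch costs its parent $\Delta_uN+D$, which is therefore $b_t(p)^2/\Delta_u-D+O(1)$. Regret incurred inside a branch changes sign each time it passes upward through a positive gap. Appendix~\ref{app:formula} proves the balance with explicit errors and sums it over the tree.

\subsection{Merging with unpriced search}
Two runs \emph{share their inputs} if the following hold.
\begin{enumerate}
\item They have the same array $(Y_{x,j})$.
\item At each internal non-root node, their rollouts have the same terminal and return.
\item For each internal $p$ and each $n$, they break index ties at $p$ by the same ordering of its children when $p$ has count $n$.
\end{enumerate}
Their prices, caches and orders of expansion may differ arbitrarily. Primes mark the second run.

\begin{theorem}[Finite-time merging]
\label{thm:merge}
There is $T_1=T_1(\cT,f,c,H,\psi)$ with the following property. If two runs with cold prices and $\psi$-regular returns share their inputs, then for all $t\ge T_1$ and $u\in\cT$,
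\[
N_t(u)=N'_t(u),\qquad S_t(u)=S'_t(u),\qquad x_{t+1}=x'_{t+1}.
\]
Moreover, $(x_1,\dots,x_t)$ is a permutation of $(x'_1,\dots,x'_t)$, so $R_Q(t)=R'_Q(t)$.
\end{theorem}

The second run may be ordinary UCT. Cold prices then only reorder a finite initial segment of the evaluations that UCT makes. The proof, in Appendix~\ref{app:merge}, shows that the state in which all indices at a node first fall below a low threshold is the same for both runs.

Suppose that rollouts are drawn independently from laws depending only on the expanded node, as uniform rollouts are. Suppose also that ties are broken by a fixed order or uniformly at random. Drawing these inputs in advance couples AgentUCT to UCT. With fixed returns, the process $(N_t,S_t,x_{t+1})_{t\ge T}$ then has the same law under both algorithms for $T\ge T_1$. With independent returns, the merging time is almost surely finite, so the total variation distance between the two laws tends to zero as $T\to\infty$.

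\subsection{Comparators with separate caches}
\begin{corollary}[Exact net regret]
\label{cor:net}
Assume fixed returns, price \eqref{eq:price} and persistent caches.
\begin{enumerate}
\item If $h=0$, then $|\sup_\pi R^\pi_{\rm net}(T)-\Phi(T)|\le2|\cT|+\eta W$ for $T\ge T_0$.
\item If $\pi$ is UCT with the same inputs and initial cache, then $R^\pi_{\rm net}(T)=0$ for $T\ge T_1$, for every $h$ and $\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each total cold bill lies in $[0,W]$. The comparator's quality advantage is at most $R_Q(T)$, with equality when it repeats an optimal terminal. This proves the first claim. In the second, both runs have evaluated the same multiset of workflows, which determines total quality and total bill.
\end{proof}

\section{Random Returns, Recurring Work and Eviction}
\subsection{Fluctuations under random returns}
For a terminal $x$, write $Z_T(x)=\sum_{j\le N_T(x)}(Y_{x,j}-f(x))$.

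\begin{theorem}[Pathwise expansion and limit law]
\label{thm:noise}
With independent returns and cold prices, almost surely
\begin{equation}
R_Q(T)=c^2G_1\log T+2\sum_{x:\,\ell(x)=1}Z_T(x)+O(\log\log T),
\label{eq:noise}
\end{equation}
where the implied constant may depend on the realization. Moreover,
\[
\frac{R_Q(T)-c^2G_1\log T}{\sqrt{\log T}}\ \Longrightarrow\ \mathcal N\Bigl(0,\ 4\sum_{x:\,\ell(x)=1}\kappa_x\sigma_x^2\Bigr).
\]
\end{theorem}
The variance involves only the best terminals of the branches that leave an optimal path. It does not involve the prices or the noise of the optimal workflows.

\subsection{Prices that do not vanish}
Recurring work and eviction both violate \eqref{eq:cold}. We treat them for the historical continuation law of Li et al. Let $n_t(u)=\#\{i\le t:u\preceq x_i\}$, which includes rollouts. At a node $p$ with $K_p$ children, that law continues to child $w$ with probability
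\begin{equation}
\frac{n_t(w)+1/K_p}{n_t(p)+1}.
\label{eq:hist}
\end{equation}
The probability $\rho_t(x\mid u)$ is the product of these factors along the path from $u$ to $x$.

Recurring work is forecast by an online mean with an arbitrary prior $h^0(x)\in[0,\bar h]$:
\[
\widehat h_t(x)=\frac{h^0(x)+n_t(x)h(x)}{1+n_t(x)}.
\]
The \emph{full price} is \eqref{eq:price} plus $\gamma\sum_{x\succeq u}\rho_t(x\mid u)\widehat h_t(x)$. Let $\Phi_g$ be the function \eqref{eq:Phi} computed from the net table $g=f-\gamma h$.

\begin{theorem}[Net regret with recurring work]
\label{thm:recurring}
Assume fixed returns, a persistent cache, the full price with law \eqref{eq:hist}, and $\eta=\gamma$. Then, uniformly over runs,
\[
\sup_\pi R^\pi_{\rm net}(T)=\Phi_g(T)+O(1).
\]
\end{theorem}
When the two policies have unequal recurring work, the corresponding bound of Li et al.\ contains $\eta\sum_{t\le T}h(x_t)$, which can grow linearly.

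\begin{theorem}[Caching only the best workflows]
\label{thm:evict}
Assume fixed returns and price \eqref{eq:price} with law \eqref{eq:hist}. Let the cache evolve arbitrarily, except that $\cD(x)\subseteq\cK_t$ whenever $f(x)=V^*$ and $x\in\{x_1,\dots,x_t\}$. There is $T_2=T_2(\cT,f,c,H)$ such that
\[
R_Q(T)\le c^2G_1\log T+|\cT|\qquad\text{for all }T\ge T_2.
\]
\end{theorem}
Keeping the workflows with the best score seen so far meets the hypothesis without knowledge of $V^*$. If the optimum is unique, storage for one workflow is enough.

Some such hypothesis is needed. Take two terminals with qualities $1$ and $1-\Delta$. Let the better one never be cached and have price $H>\Delta$, and let the other have price zero. The index chooses the better terminal $x$ only when $b_t(\varnothing)/\sqrt{N_t(x)}\ge H-\Delta$. It receives $O(\log T)$ visits, and the regret is linear.

\section{Related Work}
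\paragraph{Regret of tree search.}
UCT \citep{kocsis2006} runs UCB1 \citep{auer2002} at every node. Coquelin and Munos~\citep{coquelin2007} and Orseau and Munos~\citep{orseau2024} show that its transient can be a tower of exponentials in the depth. Shah et al.~\citep{shah2020} explain the difficulties of logarithmic bonuses under noise and analyze polynomial ones. The closest results are Theorem~1 of Li et al.~\citep{li2026} and Theorem~2 of Zhang et al.~\citep{zhang2026}. From Li et al.\ we take the model, the decomposition \eqref{eq:decomp}, and the plan of proving coverage before inducting on subtree deficits. The leading term for unpriced UCT with fixed returns is due to Zhang et al. To our knowledge, the alternating expansion, its bounded error and exact merging are new even without prices.

\paragraph{Pathwise limits for bandits.}
Cowan and Katehakis~\citep{cowan2020} prove almost-sure regret asymptotics for index policies. Fan and Glynn~\citep{fan2022} prove strong laws and central limit theorems for UCB and Thompson sampling. They expand a squared empirical gap into a random walk with drift, and Lemma~\ref{lem:balance} applies the same algebra to a subtree. The limit law in Theorem~\ref{thm:noise} is the tree counterpart of their law for UCB.

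\paragraph{Order independence and memoization.}
Lemma~\ref{lem:action} adapts the least action principle for sandpiles and abelian networks \citep{fey2010,bond2016}, whose proof goes back to Diaconis and Fulton~\citep{diaconis1991}. Record lows of an index also organize Weber's proof of the Gittins index theorem \citep{weber1992}. Keeping the prefixes of the best configurations is the memoization rule of EEIPU \citep{essofi2024}.

\section{Discussion}
With a persistent cache, any gain or loss from cold prices is confined to a finite range of budgets. Prices for recurring work behave differently: they move the target of the search from $f$ to $f-\gamma h$.

The thresholds $T_0$, $T_1$ and $T_2$ do not depend on the history, but they can be very large. We do not shorten the known transients of UCT. Theorem~\ref{thm:main} shows that the regret of the transient leaves no comparably large additive constant behind. The results say nothing about the small budgets in the experiments of Li et al.

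Theorem~\ref{thm:noise} holds almost surely and in distribution, and makes no claim about expected regret. Theorems~\ref{thm:recurring} and~\ref{thm:evict} use the exact expectation under \eqref{eq:hist} and do not cover its estimate from a fixed number of sampled paths.

\section{Conclusion}
The quality regret of AgentUCT on a finite fixed-reward tree is an explicit alternating sum of iterated logarithms, up to an error linear in the size of the tree. Under common inputs, cold prices eventually contribute exactly nothing to it. With the historical continuation law, logarithmic guarantees also survive recurring work and the eviction of all but the best workflows.

\appendix
\section*{Guide to the Proofs}
Appendix~\ref{app:backup} records the backup identities and proves uniform exploration. Appendix~\ref{app:formula} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:star}. Appendices~\ref{app:merge} and~\ref{app:noise} prove Theorems~\ref{thm:merge} and~\ref{thm:noise}. Appendix~\ref{app:hist} proves Theorems~\ref{thm:recurring} and~\ref{thm:evict}.

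\section{Backup Identities and Uniform Exploration}
\label{app:backup}
\subsection{Deficits, Noise and Rollouts}
For each node put
\[
R_t(u)=\sum_{i\le t:\,u\preceq v_i}[V(u)-f(x_i)],\qquad
Z_t(u)=\sum_{i\le t:\,u\preceq v_i}[y_i-f(x_i)],\qquad
D_t(u)=R_t(u)-Z_t(u).
\]
Then $Q_t(u)=V(u)-D_t(u)/N_t(u)$ and $R_T(\varnothing)=R_Q(T)$. The quantity $R_t(u)$ is nonnegative and nondecreasing in $t$, and it vanishes at terminals. For a visited non-root node set $E_t(u)=D_t(u)+N_t(u)P_t(u)$, so that
\begin{equation}
I_t(u)=V(u)-\frac{E_t(u)}{N_t(u)}+\frac{b_t(u^-)}{\sqrt{N_t(u)}}.
\label{eq:IE}
\end{equation}

If the rollout at an internal non-root node $p$ ends at $x$, let $\beta_p=V(p)-f(x)\in[0,1]$. Set $\beta_p=0$ at the root and at terminals. Every visit to an internal node other than its expansion passes to a child. Hence, for every visited $p$,
\begin{equation}
R_t(p)=\beta_p+\sum_{u:\,u^-=p}[\Delta_uN_t(u)+R_t(u)].
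\label{eq:decomp}
\end{equation}
Once all nodes are visited, summing over the nodes of level zero gives
\begin{equation}
R_Q(t)=\sum_{p:\,\ell(p)=0}\beta_p+\sum_{u\in\cF_1}[\Delta_uN_t(u)+R_t(u)].
\label{eq:frontier}
\end{equation}
There are fewer than $|\cT|$ rollouts, so
\begin{equation}
\Bigl|Z_t(u)-\sum_{x\succeq u}Z_t(x)\Bigr|\le|\cT|.
\label{eq:Zsum}
\end{equation}
For $\psi$-regular returns it follows that $|Z_t(u)|\le|\cT|\,(1+\psi(N_t(u)))$.

\subsection{Every Count Diverges}
The next lemma is a qualitative form of the exploration lemma of Li et al.

\begin{lemma}[Uniform exploration]
\label{lem:explore}
There is a function $\omega(t)\to\infty$, depending only on $(\cT,c,H)$, such that $N_t(u)\ge\omega(t)$ for all $t$ and $u$ in every run whose prices satisfy $|P_t(u)|\le H$.
\end{lemma}
\begin{proof}
Let $p$ be internal, let $m\ge1$ be an integer, and suppose $N_t(p)\ge K(m+1)+1$. Some child $v$ has at least $m+1$ visits. Its visit number $m+1$ was chosen by the index from a state $s<t$. In that state $N_s(v)=m$, $N_s(p)\ge m$, and all children of $p$ had been visited. For any child $u$, the inequality $I_s(u)\le I_s(v)$ gives
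\[
\frac1{\sqrt{N_t(u)}}\le\frac1{\sqrt{N_s(u)}}\le\frac{1+2H}{c\sqrt{\log(m+1)}}+\frac1{\sqrt m}.
\]
The right side tends to zero as $m\to\infty$. Since $N_t(\varnothing)=t$, induction on the depth proves the claim.
\end{proof}

For a non-root $u$ and large $t$, let $s(t,u)$ be the last state before $t$ from which $u$ was chosen. Then
\[
N_{s(t,u)}(u)=N_t(u)-1,\qquad s(t,u)\ge\omega(t)-1.
\]
For an internal $p$, let $s^*(t,p)$ be the largest $s(t,v)$ over the zero-gap children $v$ of $p$. Both states tend to infinity uniformly over runs. A uniform asymptotic estimate may therefore be applied at either of them.

\section{Proof of the Regret Formula}
\label{app:formula}
We work with a wider class of prices, which Appendix~\ref{app:hist} needs. Prices are \emph{$(H,M)$-fading} if $|P_t(u)|\le H$ always and $|P_t(u)|\le M/N_t(u)$ once every node has been visited. Cold prices are $(H,0)$-fading.

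Throughout this appendix, prices are $(H,M)$-fading and returns are $\psi$-regular. The symbols $O$, $o$ and $\sim$ refer to $t\to\infty$ and are uniform over all runs with the same $(\cT,f,c,H,M,\psi)$.

\subsection{First-Order Counts}
\begin{lemma}[Counts and indices]
\label{lem:counts}
The following estimates hold.
\begin{enumerate}
\item[(a)] $R_t(u)=O(\log N_t(u))$ for every node $u$.
\item[(b)] For every non-root $u$, we have $E_t(u)=o\bigl(\sqrt{N_t(u)\log N_t(u)}\bigr)$ and
\[
I_t(u)=V(u)+(1+o(1))\,\frac{b_t(u^-)}{\sqrt{N_t(u)}}.
\]
\item[(c)] Let $u$ have parent $p$. If $\Delta_u=0$, then $N_t(u)\sim N_t(p)/k_p$. If $\Delta_u>0$, then $N_t(u)\sim b_t(p)^2/\Delta_u^2$.
\item[(d)] $N_t(u)\sim\kappa_u\log^{(\ell(u))}t$ for every $u$, and $b_t(u^-)^2/\Delta_u=\phi_u(t)+o(1)$ for $u\in\cF$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) at $u$ implies (b) at $u$. Indeed, with $N=N_t(u)\ge\omega(t)$,
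\[
|E_t(u)|\le R_t(u)+|\cT|(1+\psi(N))+M=o(\sqrt{N\log N}).
\]
Now use \eqref{eq:IE} and $b_t(u^-)\ge c\sqrt{\log N}$.

Statement (a) holds at terminals. Assume it for all children of an internal node $p$. We prove (a) for $p$ and (c) for its children. Write $n=N_t(p)$ and $b_t=b_t(p)$.

By (b), every zero-gap child has index above $V(p)$ at all late states. If $\Delta_u>0$, index maximality at $s=s(t,u)$ therefore gives
\begin{equation}
I_s(u)>V(p).
\label{eq:above}
\end{equation}
By (b) and $b_s\le b_t$, this yields
\begin{equation}
N_t(u)=N_s(u)+1\le(1+o(1))\,b_t^2/\Delta_u^2=O(\log n).
\label{eq:upcount}
\end{equation}
Substituting into \eqref{eq:decomp} proves (a) for $p$.

Let $v$ and $v'$ be zero-gap children. Comparing their indices at $s(t,v)$ and using (b) gives $N_t(v)-1\le(1+o(1))N_t(v')$. By symmetry, the $k_p$ zero-gap counts are asymptotically equal. By \eqref{eq:upcount} they sum to $n-O(\log n)$. This proves (c) for zero gaps.

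Let $s^*=s^*(t,p)$. Among evaluations $s^*+2,\dots,t$, every visit to $p$ goes to a positive-gap child. Thus $N_{s^*}(p)=n-O(\log n)$. The child chosen from state $s^*$ has zero gap, has maximal index, and has count $(1+o(1))n/k_p$. Hence
\begin{equation}
b_{s^*}^2=b_t^2+o(1),\qquad
I_{s^*}(u)\le V(p)+O\Bigl(\sqrt{\tfrac{\log n}{n}}\Bigr)\quad\text{for every child }u.
\label{eq:below}
\end{equation}
For $\Delta_u>0$, statement (b) now gives $N_t(u)\ge N_{s^*}(u)\ge(1-o(1))b_t^2/\Delta_u^2$. Together with \eqref{eq:upcount}, this proves (c) and closes the induction.

For (d), descend from $N_t(\varnothing)=t$. If $N_t(p)\sim\kappa_p\log^{(\ell(p))}t$, then
\[
\log(N_t(p)+1)=\log^{(\ell(p)+1)}t+\log\kappa_p+o(1).
\]
Both claims for the children of $p$ follow from (c), \eqref{eq:kappa} and \eqref{eq:Phi}.
\end{proof}

\subsection{The Balance at a Positive Gap}
For $u\in\cF$ define $U_t(u)=\Delta_uN_t(u)+2D_t(u)$.

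\begin{lemma}[Balance]
\label{lem:balance}
Let $u\in\cF$ have parent $p$, and let $s^*=s^*(t,p)$. Then
\begin{align}
U_t(u)&\le\phi_u(t)+2M+2+o(1),\label{eq:balup}\\
U_{s^*}(u)&\ge\phi_u(t)-2M-\frac{E_{s^*}(u)^2}{\Delta_uN_{s^*}(u)}-o(1).\label{eq:ballow}
\end{align}
\end{lemma}
\begin{proof}
Drop the arguments $u$ and $p$, and put $X=(\Delta N+E)/\sqrt N$ at each state. By Lemma~\ref{lem:counts}(b), $X>0$ at all late states. Equation \eqref{eq:IE} and the definition of $E$ give two identities:
\begin{equation}
X=b-\sqrt N\,\bigl(I-V(p)\bigr),\qquad
\frac{X^2}{\Delta}=U+2NP+\frac{E^2}{\Delta N}.
\label{eq:X}
\end{equation}
At late states we also have $|NP|\le M$.

At $s=s(t,u)$, inequality \eqref{eq:above} gives $0<X_s\le b_s\le b_t$. Hence $U_s\le b_t^2/\Delta+2M$. Between states $s$ and $t$, node $u$ receives exactly one return $y\ge0$. It changes $U$ by
\[
\Delta+2(V(u)-y)\le V(p)+V(u)\le2.
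\]
Lemma~\ref{lem:counts}(d) now gives \eqref{eq:balup}.

Let $n=N_t(p)$. By \eqref{eq:upcount}, \eqref{eq:below} and \eqref{eq:X},
\[
X_{s^*}\ge b_{s^*}-O\bigl(n^{-1/2}\log n\bigr).
\]
The right side is positive for large $t$, and $b_{s^*}=O(\sqrt{\log n})$. Squaring gives $X_{s^*}^2\ge b_{s^*}^2-o(1)=b_t^2-o(1)$. The second identity in \eqref{eq:X} and Lemma~\ref{lem:counts}(d) give \eqref{eq:ballow}.
\end{proof}

\subsection{Summing with Alternating Signs}
Theorem~\ref{thm:main} is the case $M=0$ of the following statement.

\begin{proposition}[Fading prices]
\label{prop:fading}
With fixed returns and $(H,M)$-fading prices,
$|R_Q(T)-\Phi(T)|\le2(M+1)|\cT|$
for all $T$ beyond a threshold that depends only on $(\cT,f,c,H,M)$.
\end{proposition}
\begin{proof}
Fixed returns give $D_t=R_t$. Thus $U_t(u)$ is nondecreasing in $t$, and $U_T(u)\ge U_{s^*}(u)$ for $s^*=s^*(T,u^-)$. Lemma~\ref{lem:counts}(a) gives $E=O(\log N)$, so the quotient in \eqref{eq:ballow} is $o(1)$. For $u\in\cF$, the error $\xi_u=U_T(u)-\phi_u(T)$ therefore satisfies
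\begin{equation}
-2M-o(1)\le\xi_u\le2M+2+o(1).
\label{eq:xi}
\end{equation}
Since $\Delta_uN_T(u)+R_T(u)=U_T(u)-R_T(u)$ for $u\in\cF$, identity \eqref{eq:decomp} becomes
\[
R_T(p)=\beta_p+\sum_{\substack{u^-=p\\ \Delta_u=0}}R_T(u)+\sum_{\substack{u^-=p\\ \Delta_u>0}}[U_T(u)-R_T(u)].
\]
Multiply by $(-1)^{\ell(p)}$ and sum over all nodes $p$. For each non-root $u$, the term $R_T(u)$ has coefficient $(-1)^{\ell(u)}$ on both sides and cancels. Substituting $U_T(u)=\phi_u(T)+\xi_u$ leaves
\[
R_Q(T)-\Phi(T)=\sum_{p\notin\cF}(-1)^{\ell(p)}\beta_p+\sum_{u\in\cF}(-1)^{\ell(u)-1}(\xi_u-\beta_u).
\]
The root contributes zero. By \eqref{eq:xi} and $0\le\beta_u\le1$, each other node contributes at most $2M+2+o(1)$ in absolute value. The total is at most $2(M+1)(|\cT|-1)+o(1)$, uniformly over runs.
\end{proof}

\subsection{The Size of the Oscillation}
\begin{proof}[Proof of Proposition~\ref{prop:star}]
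Give the root $K$ terminal children. One of them, $x^*$, has quality one, and the others have quality zero. After prices vanish, a zero-quality terminal can be chosen only if its count is smallest among those terminals. All counts diverge. So for every large $m$ there is a state in which all zero-quality terminals have count $m$.

Let $t$ be the state from which the first of them is then chosen. Index maximality gives
\[
b_t(\varnothing)\bigl(m^{-1/2}-N_t(x^*)^{-1/2}\bigr)\ge1.
\]
The factor $b_t(\varnothing)$ increases strictly with $t$. As long as $x^*$ is not chosen, every zero-quality terminal still at count $m$ therefore has a strictly larger index than $x^*$ and than those at count $m+1$. All $K-1$ of them are chosen consecutively.

Thus $R_Q(t+K-1)-R_Q(t)=K-1=|\cT|-2$ for infinitely many $t$, while $\Psi(t+K-1)-\Psi(t)\to0$. At one of the two endpoints the error is at least $(|\cT|-2)/2-o(1)$.
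\end{proof}

\section{Proof of Finite-Time Merging}
\label{app:merge}
\subsection{A Least Action Principle for Indices}
Choosing one child raises the parent count, so it cannot lower the index of another child. The next lemma uses only this property. Vector inequalities are coordinatewise.

\begin{lemma}[Common first passage]
\label{lem:action}
For $u$ in a finite set, let $J_u(n,m)$ be real-valued and nondecreasing in $n$. Let $\mathbf m(n)$, $n\ge n_0$, be integer vectors such that $\mathbf m(n+1)$ is obtained from $\mathbf m(n)$ by adding one to a coordinate $u$ maximizing $J_u(n,m_u(n))$. Let $\mathbf m'(n)$ be another such sequence with the same coordinate sum at $n_0$. For a real $\lambda$, put
\[
\tau=\min\{n\ge n_0:\max_uJ_u(n,m_u(n))\le\lambda\},
\]
and define $\tau'$ in the same way. Suppose both are finite, $\mathbf m(n_0)\le\mathbf m'(\tau')$ and $\mathbf m'(n_0)\le\mathbf m(\tau)$. Then $\tau=\tau'$ and $\mathbf m(\tau)=\mathbf m'(\tau)$.
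\end{lemma}
\begin{proof}
We show by induction that $\mathbf m(n)\le\mathbf m'(\tau')$ for $n_0\le n\le\tau$. This holds at $n_0$. Suppose it holds at some $n<\tau$. Comparing coordinate sums gives $n\le\tau'$. The coordinate $u$ increased at step $n$ has $J_u(n,m_u(n))>\lambda$. If $m_u(n)=m'_u(\tau')$, then
\[
J_u(\tau',m'_u(\tau'))\ge J_u(n,m_u(n))>\lambda,
\]
contrary to the definition of $\tau'$. So $m_u(n)<m'_u(\tau')$, and the inequality holds at $n+1$.

Thus $\mathbf m(\tau)\le\mathbf m'(\tau')$. The reverse inequality follows by symmetry, and equal coordinate sums force $\tau=\tau'$.
\end{proof}

\subsection{From Terminals to the Root}
\begin{proof}[Proof of Theorem~\ref{thm:merge}]
We construct, for each node $p$, an integer $a_p$ depending only on $(\cT,f,c,H,\psi)$ such that
\begin{equation}
N_t(p)=N'_{t'}(p)\ge a_p\quad\Longrightarrow\quad
\bigl(N_t(w),S_t(w)\bigr)=\bigl(N'_{t'}(w),S'_{t'}(w)\bigr)\ \text{ for all }w\succeq p.
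\label{eq:claim}
\end{equation}
At a terminal, $a_p=1$ works because the runs share the array $(Y_{x,j})$. Let $p$ be internal, and assume \eqref{eq:claim} for its children.

\emph{Step 1: a common index function.} The statistics below $p$ change only when $p$ is visited. Let $\mathbf m(n)$ and $\mathbf m'(n)$ be the vectors of child counts in the two runs when $p$ has count $n$. They exist for every $n\ge1$ by Lemma~\ref{lem:explore}. Both have coordinate sum $n$ if $p$ is the root, and $n-1$ otherwise. A state with $N_t(p)=n$ has $t\ge n$, so a property of all states $t\ge n$ holds at all local counts from $n$ on.

By Lemmas~\ref{lem:explore} and~\ref{lem:counts}(b), we can choose $n_0$ so that the following hold in both runs at every state $t\ge n_0$: all nodes are visited, all prices vanish, every child $u$ has count at least $a_u$, and every zero-gap child $v$ satisfies
\begin{equation}
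I_t(v)\ge V(p)+\frac{b_t(p)}{2\sqrt{N_t(p)}}.
\label{eq:margin}
\end{equation}
By the induction hypothesis, child $u$ has the same mean $q_u(m)$ in both runs at each count $m\ge a_u$. For $n\ge n_0$, both runs therefore choose children of $p$ by the same functions
\[
J_u(n,m)=q_u(m)+c\sqrt{\log(n+1)/m},
\]
which are nondecreasing in $n$.

\emph{Step 2: a threshold that is reached late.} Choose $n_1\ge n_0$ with $\omega(t)\ge n_0$ for all $t\ge n_1$. The entries of $\mathbf m(n_0)$ and $\mathbf m'(n_0)$ are at most $n_0$, so
\[
\mathbf m(n_0)\le\mathbf m'(n_1),\qquad \mathbf m'(n_0)\le\mathbf m(n_1).
\]
Set $\lambda=V(p)+\frac c4\sqrt{\log(n_1+1)/n_1}$, and define $\tau,\tau'$ as in Lemma~\ref{lem:action}. The function $\log(n+1)/n$ is decreasing. By \eqref{eq:margin}, the largest index exceeds $\lambda$ for $n_0\le n\le n_1$. Hence $\tau,\tau'>n_1$.

\emph{Step 3: the threshold is reached.} By Lemma~\ref{lem:counts}(b,c), the index of a zero-gap child tends to $V(p)<\lambda$ uniformly. Choose $n_2\ge n_1$ so that it is at most $\lambda$ at all states $t\ge n_2$. Then choose $a_p\ge n_2$ with $\omega(t)>n_2$ for all $t\ge a_p$. A zero-gap child has at most $n_2$ visits at local count $n_2$, and more than $n_2$ visits at local count $a_p$. It is chosen in between, and at that moment the largest index is at most $\lambda$. Thus $\tau,\tau'\le a_p$.

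\emph{Step 4: agreement.} Lemma~\ref{lem:action} gives $\mathbf m(\tau)=\mathbf m'(\tau)$. Equal count vectors give equal indices, and ties are broken in the same way. Hence $\mathbf m(n)=\mathbf m'(n)$ for all $n\ge a_p$. Each child count is then at least $a_u$, so all statistics strictly below $p$ agree. The sum $S(p)$ is the sum over the children plus the shared rollout return, if any. This proves \eqref{eq:claim} for $p$.

Take $T_1=a_\varnothing$. Both root counts equal $t$, so all statistics agree at every state $t\ge T_1$. Prices are zero there and all nodes are visited, so the next descents agree. The number of evaluations of $x$ up to time $t$ is $N_t(x)$ plus the number of rollouts ending at $x$. Both numbers are the same in the two runs, which proves the permutation claim.
\end{proof}

\section{Proof of the Fluctuation Theorem}
\label{app:noise}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
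With random returns, $U_t(u)$ can decrease. We first bound how far. For $u\in\cF_1$ and $x\succeq u$, put $\zeta_{x,j}=2(Y_{x,j}-f(x))-\Delta_u$. Hoeffding's lemma states that $\E e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for $Y\in[0,1]$. With $\theta=4\Delta_u$ it gives $\E e^{2\Delta_u\zeta_{x,j}}\le1$. By Markov's inequality,
\[
\Pr\Bigl(\sum_{i<j\le m}\zeta_{x,j}\ge\frac{2\log m}{\Delta_u}\Bigr)\le m^{-4}\qquad(0\le i<m).
\]
These probabilities are summable over $i$ and $m$. By the Borel--Cantelli lemma, almost surely,
\begin{equation}
\max_{0\le i\le m}\ \sum_{i<j\le m}\zeta_{x,j}\le\frac{2\log m}{\Delta_u}\qquad\text{for all large }m.
\label{eq:draw}
\end{equation}

Fix a realization that is $\psi$-regular for some $\psi$ and satisfies \eqref{eq:draw} for all such $u$ and $x$. Lemmas~\ref{lem:counts} and~\ref{lem:balance} apply with $M=0$. Let $u\in\cF_1$ and $s^*=s^*(T,u^-)$. Then $N_T(u)=O(\log T)$, and $\phi_u(T)=c^2\log T/\Delta_u+O(1)$. By Lemma~\ref{lem:counts}(a,b),
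\[
R_T(u)=O(\log\log T),\qquad E_{s^*}(u)^2/N_{s^*}(u)=O(\log\log T).
\]
For large $T$, no rollout occurs after state $s^*$. Since $R_t(u)$ is nondecreasing, \eqref{eq:draw} gives
\[
U_{s^*}(u)-U_T(u)\le\sum_{x\succeq u}\ \sum_{N_{s^*}(x)<j\le N_T(x)}\zeta_{x,j}\le O(\log\log T).
\]
Lemma~\ref{lem:balance} therefore yields $U_T(u)=c^2\log T/\Delta_u+O(\log\log T)$. Hence
\[
\Delta_uN_T(u)+R_T(u)=U_T(u)-R_T(u)+2Z_T(u)=\frac{c^2\log T}{\Delta_u}+2Z_T(u)+O(\log\log T).
\]
Terminals of level at least two have $O(\log\log T)$ visits by Lemma~\ref{lem:counts}(d). So \eqref{eq:Zsum} gives
\[
Z_T(u)=\sum_{x\succeq u:\,\ell(x)=1}Z_T(x)+O(\log\log T).
\]
Each terminal of level one has exactly one ancestor in $\cF_1$, possibly itself. Summing through \eqref{eq:frontier} proves \eqref{eq:noise}.

The limit law follows by Anscombe's argument. For $\ell(x)=1$, write $\Sigma_x(m)=\sum_{j\le m}(Y_{x,j}-f(x))$ and $m_x=\lfloor\kappa_x\log T\rfloor$. By Lemma~\ref{lem:counts}(d), $N_T(x)/m_x\to1$ almost surely. Kolmogorov's maximal inequality gives, for $a>0$ and $0<\varepsilon<1$,
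\[
\Pr\Bigl(\max_{|m-m_x|\le\varepsilon m_x}|\Sigma_x(m)-\Sigma_x(m_x)|>a\sqrt{m_x}\Bigr)\le\frac{2\varepsilon}{a^2}.
\]
Letting $T\to\infty$ and then $\varepsilon\to0$ shows that $(Z_T(x)-\Sigma_x(m_x))/\sqrt{\log T}\to0$ in probability. The variables $\Sigma_x(m_x)/\sqrt{\log T}$ are independent across $x$ and converge in law to $\mathcal N(0,\kappa_x\sigma_x^2)$. Equation \eqref{eq:noise} completes the proof.
\end{proof}

\section{Proofs for the Historical Continuation Law}
\label{app:hist}
\subsection{Forecast Frequencies and Backup Frequencies}
For a visited node $u$, let
\[
\mu_t(x\mid u)=\frac{\#\{i\le t:u\preceq v_i,\ x_i=x\}}{N_t(u)}.
\]
This is a probability law on the terminals below $u$. With fixed returns, $Q_t(u)=\sum_x\mu_t(x\mid u)f(x)$.

\begin{lemma}[Domination of the historical law]
\label{lem:hist}
Under \eqref{eq:hist}, every visited $u$ and every $x\succeq u$ satisfy
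\[
\rho_t(x\mid u)\le\frac{n_t(x)+1}{N_t(u)}\le\mu_t(x\mid u)+\frac{d+1}{N_t(u)}.
\]
Consequently $\sum_x|\rho_t(x\mid u)-\mu_t(x\mid u)|\le2|\cX|(d+1)/N_t(u)$.
\end{lemma}
\begin{proof}
Each factor \eqref{eq:hist} is at most $(n_t(w)+1)/(n_t(p)+1)$. These bounds telescope to $(n_t(x)+1)/(n_t(u)+1)$, and $n_t(u)\ge N_t(u)$. An evaluation of $x$ that is not backed up to $u$ is the rollout of a proper ancestor of $u$. There are at most $d$ of these, which gives the second inequality. The $\ell_1$ distance between two probability laws is twice the sum of the positive parts of their difference.
\end{proof}

\subsection{Recurring Work as a Change of Table}
\begin{proof}[Proof of Theorem~\ref{thm:recurring}]
Let $P_t$ be the full price, and put
\[
Q^g_t(u)=\sum_x\mu_t(x\mid u)g(x),\qquad
\widetilde P_t(u)=P_t(u)-\gamma\sum_x\mu_t(x\mid u)h(x).
\]
Then $Q_t-P_t=Q^g_t-\widetilde P_t$. The same descents and rollouts thus form a run for the fixed table $g$ with prices $\widetilde P$.

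We always have $|\widetilde P_t(u)|\le H+\gamma\bar h$. Once every node has been visited, the cold part of the price is zero. Since $|\widehat h_t(x)-h(x)|\le\bar h/(n_t(x)+1)$, Lemma~\ref{lem:hist} then gives
\[
|\widetilde P_t(u)|
\le\gamma\sum_x\rho_t(x\mid u)|\widehat h_t(x)-h(x)|+\gamma\bar h\sum_x|\rho_t(x\mid u)-\mu_t(x\mid u)|
\le\frac{\gamma\bar h|\cX|(2d+3)}{N_t(u)}.
\]
So $\widetilde P$ is fading, with constants that do not depend on the run.

Let $L=1+\gamma\bar h$. Replace $g$, $c$ and $\widetilde P$ by $(g+\gamma\bar h)/L$, $c/L$ and $\widetilde P/L$. The table now lies in $[0,1]$, and all index comparisons are unchanged. The weights \eqref{eq:kappa} are unchanged, while the regret and $\Phi_g$ are both divided by $L$. Proposition~\ref{prop:fading} gives
\[
\sum_{t\le T}\bigl[\max_xg(x)-g(x_t)\bigr]=\Phi_g(T)+O(1).
\]
Since $\eta=\gamma$ and each total cold bill lies in $[0,W]$, the net regret $R^\pi_{\rm net}(T)$ differs from $\sum_{t\le T}[g(x_t^\pi)-g(x_t)]$ by at most $\gamma W$. The last sum is largest when $\pi$ repeats a maximizer of $g$.
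\end{proof}

\subsection{Eviction Away from the Optimum}
\begin{proof}[Proof of Theorem~\ref{thm:evict}]
If every terminal is optimal, the regret is zero. Otherwise let $\delta_*=V^*-\max\{f(x):f(x)<V^*\}$. Prices lie in $[0,H]$ for any cache, so Lemma~\ref{lem:explore} applies. All estimates below are uniform given $(\cT,f,c,H)$.

Once every node has been visited, optimal terminals contribute nothing to \eqref{eq:price}. Any other terminal contributes at most $H\rho_t(x\mid u)$. For a non-root node $v$ of level zero,
\[
R_t(v)\ge\delta_*N_t(v)\sum_{x:\,f(x)<V^*}\mu_t(x\mid v).
\]
Lemma~\ref{lem:hist} therefore gives
\begin{equation}
N_t(v)P_t(v)\le H\bigl[R_t(v)/\delta_*+|\cX|(d+1)\bigr].
\label{eq:selfbound}
\end{equation}

We prove $R_t(p)=O(\log N_t(p))$ by upward induction over the nodes of level zero. It holds at optimal terminals. Suppose it holds for the zero-gap children of an internal node $p$ of level zero. For each such child $v$, \eqref{eq:selfbound} gives $E_t(v)=O(\log N_t(v))$. By \eqref{eq:IE}, $I_t(v)>V^*$ at all late states.

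Let $u$ be a positive-gap child of $p$, and put
\[
L_t(u)=\Delta_uN_t(u)+R_t(u)=N_t(u)\bigl(V^*-Q_t(u)\bigr).
\]
For large $t$, index maximality at $s=s(t,u)$ gives $I_s(u)>V^*$. Since $P_s(u)\ge0$, we obtain $L_s(u)\le b_s(p)\sqrt{N_s(u)}$. Also $N_s(u)\le L_s(u)/\Delta_u$, so $L_s(u)\le b_s(p)^2/\Delta_u$. The last visit adds at most one, and $N_s(p)+1\le N_t(p)$. Hence
\begin{equation}
L_t(u)\le\frac{c^2\log N_t(p)}{\Delta_u}+1.
\label{eq:branch}
\end{equation}
Identity \eqref{eq:decomp} closes the induction.

Finally, insert \eqref{eq:branch} into \eqref{eq:frontier} and use $N_T(p)\le T$. The nodes of level zero and the nodes of $\cF_1$ are disjoint, and each contributes an additive term of at most one. This gives $R_Q(T)\le c^2G_1\log T+|\cT|$ for all large $T$.
\end{proof}

\end{document}
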